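\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{df}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{note}[thm]{Note}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\s}{\mathcal{S}}
\newcommand{\sh}{\nabla^2_s}
\newcommand{\zero}{\mathbf{0}}

\begin{document}
\title{The cost of higher-order accuracy\\ for nested-set Hessians}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The nested-set Hessian applies one generalized simplex gradient to another, and reaches order-1 accuracy in $\R^n$ with $(n+1)(n+2)/2$ sample points. We determine how far the order can be raised and at what cost, for $n\geq2$ and full-rank sets of directions scaled by a common step. Order 3 is impossible, however many directions are used. Order 2 requires $2n^2+2n+1$ sample points, and this number is attained only on one configuration, up to a linear change of variables. If the simplex gradients are replaced by arbitrary linear gradient formulae, then every order $N$ is attainable. For fixed $N$, the least number of points sampled is then $\frac12N^2n^2+O(n)$, which is asymptotically $N$ times the number that suffices for Richardson extrapolation. The proof rests on a sumset inequality for sets whose linear projections are all large. The leading terms persist when points with cancelling coefficients are not counted; for arbitrary gradient formulae, we prove this when each formula has $O(n)$ points.
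\end{abstract}

\section{Introduction}

Model-based methods in derivative-free optimization (DFO) replace gradients and Hessians by approximations built from function values \cite{AH,CSV}. Function values are expensive, so an approximation technique is judged by its order of accuracy and by the number of points it samples.

Hare, Jarry-Bolduc and Planiden \cite{HJP1} introduced the \emph{nested-set Hessian}. It computes generalized simplex gradients over a set of directions $T$, and differentiates them numerically over a second set $S$. They proved that it is order-1 accurate when $S$ and $T$ have full row rank. They also showed that, for suitable $S$ and $T$, the points overlap so much that only $(n+1)(n+2)/2$ remain. This is the dimension of the space of quadratics, so at order 1 the nested structure costs nothing. In \cite{HJP2}, the same authors reached order 2 with the generalized centred simplex Hessian. This is the average of the approximations over $(S,T)$ and $(-S,-T)$, and for square $S$ and $T=-S$ it samples $n^2+n+1$ points.

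The definition in \cite{HJP1} allows any number of directions. It is natural to ask whether this freedom can raise the order of a single nested-set Hessian, and whether nesting remains free of cost. We answer both questions for $n\geq2$, with the directions scaled by a common step $h\to0$.
\begin{enumerate}[(i)]
\item No nested-set Hessian has order 3 (Proposition \ref{prop:barrier}).
\item Every nested-set Hessian of order 2 samples at least $2n^2+2n+1$ points. Equality holds exactly when both sets of nonzero directions equal $\{\pm y^1,\ldots,\pm y^n\}$ for some basis $y^1,\ldots,y^n$ (Theorem \ref{thm:order2}).
\item Fix $N\geq1$. Among all compositions of two linear gradient formulae that have order $N$, with arbitrary points and weights, the least number of points sampled is $\frac12N^2n^2+O(n)$ (Theorem \ref{thm:orderN}).
\end{enumerate}
Richardson extrapolation of the order-1 approximation reaches order $N$ with at most $N(n+1)(n+2)/2$ points. Thus (iii) says that, in high dimension, the nested structure multiplies the cost by at least $N-o(1)$. As in \cite{HJP1}, these statements count all points at which the inner gradients sample the function. Some of these may have coefficient zero in the final formula. Omitting them does not change the leading term in (ii), nor in (iii) when the two gradient formulae have $O(n)$ points each.

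The sample set of a nested formula is a sumset $A+B$, so the lower bounds are statements in additive combinatorics. The classical tools are Freiman's lemma \cite{Fr} and its extensions to two sets by Ruzsa \cite{Ru} and by Gardner and Gronchi \cite{GG}. They use only sizes and dimensions. For two sets of $Nn+O(1)$ points they give $(N-\frac12)n^2-O(n)$, which is sharp under those hypotheses. Refinements that use the fibres of a projection appear in the work of Mudgal \cite{Mu}, for large sets in a fixed dimension, and in the weighted Freiman lemma of Campos, Dahia and Marciano \cite{CDM}. We show that order $N$ forces \emph{every} rank-$r$ projection of $A$ and of $B$ to have at least $Nr-\binom N2$ points. Theorem \ref{thm:sumset} shows that this property raises the coefficient $N-\frac12$ to $N^2/2$. To our knowledge, that inequality is new.

Section \ref{sec:prelim} sets out the definitions and two known results that we use. Section \ref{sec:order2} proves (i) and (ii). The sumset inequality is established in Section \ref{sec:sumset} and applied in Section \ref{sec:orderN} to prove (iii). Section \ref{sec:cancel} deals with cancelling coefficients, and Section \ref{sec:conc} lists some open questions.

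\section{Preliminaries}\label{sec:prelim}

We write $e^1,\ldots,e^n$ for the standard basis of $\R^n$ and $\Id_n$ for the identity matrix. For finite sets $A,B\subset\R^n$, let $A+B=\{a+b:a\in A,\ b\in B\}$. A set is \emph{full-dimensional} if it lies in no affine hyperplane. A \emph{projection of rank $r$} is a surjective linear map $\pi:\R^n\to\R^r$. All statements about Hessian approximations assume $n\geq2$. The statements about sets hold in every dimension.

\begin{df}[Gradient formula]
A \emph{gradient formula} $(A,w)$ consists of a finite set $A\subset\R^n$ and weights $w_a\in\R^n$, $a\in A$, with $\sum_aw_a=\zero$ and $\sum_aw_aa^\top=\Id_n$. It approximates $\nabla f(x)$ by $h^{-1}\sum_aw_af(x+ha)$. Its \emph{symbol} is $\alpha(\xi)=\sum_aw_a\exp(\xi^\top a)$, and $\alpha^{(d)}$ denotes the homogeneous part of degree $d$ of $\alpha$.
\end{df}

The two conditions say that the formula is exact on affine functions, or equivalently that $\alpha^{(0)}=\zero$ and $\alpha^{(1)}=\xi$. They imply that $A$ is full-dimensional.

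\begin{df}[Nested formula]
The \emph{nested formula} built from the gradient formulae $(A,w)$ and $(B,v)$ is
\[
H_hf(x^0)=\frac1{h^2}\sum_{a\in A}\sum_{b\in B}w_av_b^\top f(x^0+h(a+b)).
\]
It \emph{samples} $|A+B|$ points. It has \emph{order $N$} if $H_hf(x^0)-\nabla^2f(x^0)=O(h^N)$ as $h\to0$, for every $f\in\mathcal C^\infty(\R^n)$ and every $x^0$.
\end{df}

\begin{df}[Nested-set Hessian]\emph{\cite{HJP1}}
Let $S=[s^1\ \cdots\ s^m]\in\R^{n\times m}$ and $T=[t^1\ \cdots\ t^k]\in\R^{n\times k}$ have full row rank. Put $M_S=SS^\top$ and $M_T=TT^\top$. The \emph{nested-set Hessian} of $f$ at $x^0$ is
\begin{equation}\label{eq:nsh}
\sh f(x^0;S,T)=M_S^{-1}\Big(\sum_{i,j}\delta_{ij}\,s^i(t^j)^\top\Big)M_T^{-1},
\end{equation}
where $\delta_{ij}=f(x^0+s^i+t^j)-f(x^0+s^i)-f(x^0+t^j)+f(x^0)$.
\end{df}

This is the definition of \cite{HJP1} with the pseudoinverse $(S^\top)^\dagger=M_S^{-1}S$ written out. We allow repeated and zero columns. Put $A_S=\{\zero,s^1,\ldots,s^m\}$. The generalized simplex gradient over $S$ is the gradient formula on $A_S$ whose symbol has the parts
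\begin{equation}\label{eq:gsg}
\alpha^{(d)}(\xi)=\frac1{d!}M_S^{-1}\sum_i(\xi^\top s^i)^ds^i,\qquad d\geq1.
\end{equation}
Hence $\sh f(x^0;hS,hT)$ is a nested formula, and by the order of the nested-set Hessian over $(S,T)$ we mean the order of this formula. The sample set of \eqref{eq:nsh} is $\s(x^0;S,T)=x^0+A_S+A_T$.

\begin{lem}[Order conditions]\label{lem:symbol}
Consider a nested formula whose gradient formulae have symbols $\alpha$ and $\beta$. The following are equivalent:
\begin{enumerate}[(i)]
\item it has order $N$;
\item it is exact on polynomials of degree at most $N+1$;
\item $\alpha(\xi)\beta(\xi)^\top=\xi\xi^\top+O(\|\xi\|^{N+2})$ as $\xi\to\zero$.
\end{enumerate}
If these hold, then for $1\leq d\leq N$ there is a homogeneous scalar polynomial $\phi_{d-1}$ of degree $d-1$ with $\alpha^{(d)}(\xi)=\phi_{d-1}(\xi)\,\xi$. The same is true of $\beta$.
\end{lem}

\begin{proof}
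For $f(x)=\exp(\xi^\top x)$ we have $H_hf(\zero)=h^{-2}\alpha(h\xi)\beta(h\xi)^\top$, so (i) implies (iii). The part of degree $d$ of $\alpha\beta^\top$ is $H_1p(\zero)$ for $p(x)=(\xi^\top x)^d/d!$. Such polynomials span the forms of degree $d$, so (iii) implies (ii). Taylor's Theorem shows that (ii) implies (i).

By (iii), the power series $(\xi_j\alpha_i-\xi_i\alpha_j)\beta_1$ has no terms of degree less than $N+3$. The lowest term of $\beta_1$ is $\xi_1$, so $\xi_j\alpha_i-\xi_i\alpha_j$ has no terms of degree less than $N+2$. Thus $\xi_j\alpha_i^{(d)}=\xi_i\alpha_j^{(d)}$ for all $i,j$ and all $d\leq N$. It follows that $\xi_i$ divides $\alpha_i^{(d)}$ and that the quotient does not depend on $i$. The argument for $\beta$ is identical.
\end{proof}

We use two classical inequalities.

\begin{prop}[Ruzsa's inequality]\emph{\cite{Ru}}\label{prop:ruzsa}
Let $A,B\subset\R^n$ be finite, with $|A|\geq|B|$ and $A+B$ full-dimensional. Then $|A+B|\geq|A|+n|B|-n(n+1)/2$.
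\end{prop}

\begin{prop}[Macaulay's theorem]\emph{\cite{Ma}}\label{prop:macaulay}
Among all sets $Y$ of a given size consisting of monomials of degree $D$ in $z_0,\ldots,z_r$, the number of distinct products $z_iy$, with $0\leq i\leq r$ and $y\in Y$, is minimized by the first $|Y|$ monomials in lexicographic order.
\end{prop}

\section{Order-2 accuracy of the nested-set Hessian}\label{sec:order2}

We first find the orders that a nested-set Hessian can have.

\begin{prop}[Order barrier]\label{prop:barrier}
Let $n\geq2$ and let $S,T$ have full row rank. The nested-set Hessian over $(S,T)$ has order 2 if and only if
\begin{equation}\label{eq:cubes}
\sum_i(\xi^\top s^i)^3=\sum_j(\xi^\top t^j)^3=0\quad\text{for all }\xi\in\R^n.
\end{equation}
It never has order 3.
\end{prop}

\begin{proof}
Suppose the order is 2. By Lemma \ref{lem:symbol} and \eqref{eq:gsg}, there is $c\in\R^n$ with
\[
\frac12\sum_i(\xi^\top s^i)^2s^i=(c^\top\xi)M_S\xi .
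\]
The left-hand side is a gradient, so the Jacobian $(c^\top\xi)M_S+M_S\xi c^\top$ is symmetric for every $\xi$. Since $M_S$ is invertible and $n\geq2$, this forces $c=\zero$. Multiplying by $\xi^\top$ gives \eqref{eq:cubes} for $S$, and the same argument applies to $T$. Conversely, differentiating \eqref{eq:cubes} gives $\alpha^{(2)}=\beta^{(2)}=\zero$, so the order is 2.

In this case the part of degree 4 of $\alpha\beta^\top$ is $E=\alpha^{(3)}\xi^\top+\xi(\beta^{(3)})^\top$. For $\xi\neq\zero$,
\[
6\,\xi^\top M_SEM_T\xi=(\xi^\top M_T\xi)\sum_i(\xi^\top s^i)^4+(\xi^\top M_S\xi)\sum_j(\xi^\top t^j)^4>0 .
\]
Hence $E\neq0$, and the order is not 3.
\end{proof}

To count points, we need a version of \eqref{eq:cubes} that survives projection.

\begin{df}[Balanced set]
A finite set $A\subset\R^n$ is \emph{balanced} if it contains $\zero$, spans $\R^n$, and has weights $\mu_a>0$ with $\sum_a\mu_ap(a)=0$ for every cubic form $p$. An \emph{opposite pair} consists of two nonzero points, each a negative multiple of the other.
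\end{df}

Cubes of linear forms span the cubic forms, so \eqref{eq:cubes} implies that $A_S$ and $A_T$ are balanced. Any projection of a balanced set is balanced. Also, if a balanced set contains $a\neq\zero$ and $ca$, with $0<c\neq1$, then we may delete $ca$ and add $c^3\mu_{ca}$ to $\mu_a$. Repeating this gives a balanced subset with at most one point on each open ray from $\zero$. We call this \emph{thinning}.

Estimates like part (ii) of the next lemma also follow from the splitting theorem of Lovitz and Petrov \cite{LP}, or from Kneser's theorem for codes \cite{MZ}. We give a direct proof.

\begin{lem}\label{lem:balanced}
Let $A\subset\R^n$ be balanced.
\begin{enumerate}[(i)]
\item We have $|A|\geq2n+1$. If equality holds, then $A$ consists of $\zero$ and $n$ opposite pairs on linearly independent lines.
\item If $A$ has no opposite pair, then $|A|\geq\frac52n+1$.
\end{enumerate}
\end{lem}

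\begin{proof}
Change coordinates so that $e^1,\ldots,e^n\in A$, and let $J=A\setminus\{\zero,e^1,\ldots,e^n\}$. Give the functions on $J$ the inner product $\langle p,q\rangle=\sum_{a\in J}\mu_ap(a)q(a)$. Since $A$ is balanced, the coordinate functions satisfy
\[
\langle x_ix_j,x_l\rangle=\begin{cases}-\mu_{e^i}&\text{if }i=j=l,\\0&\text{otherwise.}\end{cases}
\]
Therefore $x_1,\ldots,x_n$ are linearly independent on $J$. They are also orthogonal to the space $\mathcal O$ of functions on $J$ spanned by the products $x_ix_j$, $i\neq j$. Hence $J$ spans $\R^n$ and
\begin{equation}\label{eq:J}
|A|=n+1+|J|\geq2n+1+\dim\mathcal O .
\end{equation}
If $|A|=2n+1$, then $\mathcal O=\{0\}$, so $J$ lies on the coordinate axes. As $\langle x_i^2,x_i\rangle<0$, each negative half-axis contains a point of $J$. This proves (i).

For (ii), we may assume by thinning that no two nonzero points of $A$ are parallel. Choose a basis $y^1,\ldots,y^n$ in $J$. None of these vectors lies on an axis. Define
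\[
\Theta=\Big\{\theta\in\R^n:\sum_j\theta_jy^j(y^j)^\top\text{ is diagonal}\Big\}.
\]
This is the annihilator of the restriction of $\mathcal O$ to $\{y^1,\ldots,y^n\}$, so $\dim\mathcal O\geq n-\dim\Theta$. By \eqref{eq:J}, it suffices to show that $\dim\Theta\leq n/2$.

For $\theta\in\Theta$, the space $\spn\{y^j:\theta_j\neq0\}$ is the range of a diagonal matrix, so it is a coordinate subspace. An intersection of coordinate subspaces is again one. Consequently, the supports of a family of elements of $\Theta$ never intersect in exactly one index.

Choose $\theta^*\in\Theta$ whose support $I$ contains the support of every element of $\Theta$. Given $\theta\in\Theta$, consider the ratios $c_j=\theta_j/\theta_j^*$, $j\in I$. If some value $c_j$ occurred only once, then the supports of $\theta^*$ and of the vectors $\theta-c_l\theta^*$, $l\in I\setminus\{j\}$, would intersect in $\{j\}$. So the ratios take at most $n/2$ distinct values. On the other hand, some set of $\dim\Theta$ coordinates of $\theta\in\Theta$ can be prescribed freely, so we can make $\dim\Theta$ of the ratios distinct. Thus $\dim\Theta\leq n/2$.
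\end{proof}

\begin{prop}[Sums of balanced sets]\label{prop:balanced}
If $A,B\subset\R^n$ are balanced, then $|A+B|\geq2n^2+2n+1$. Equality holds if and only if $A=B=\{\zero,\pm y^1,\ldots,\pm y^n\}$ for a basis $y^1,\ldots,y^n$.
\end{prop}

\begin{proof}
The stated sets give $1+4n+4\binom n2=2n^2+2n+1$ sums. We prove the rest by induction on $n$, the case $n=0$ being trivial.

{\bf Case I: neither set has an opposite pair.} Lemma \ref{lem:balanced}(ii) and Proposition \ref{prop:ruzsa} give
\[
|A+B|\geq(n+1)\Big(\frac52n+1\Big)-\frac{n(n+1)}2=2n^2+3n+1 .
\]

{\bf Case II: one of the sets, say $A$, has an opposite pair.} Let $L$ be the line through this pair and let $\pi$ be a projection with kernel $L$. Put $A_L=A\cap L$, so that $|A_L|\geq3$. For $y\in\pi B$, let $B_y=B\cap\pi^{-1}(y)$. Recall that finite nonempty sets $X,X'$ on parallel lines satisfy $|X+X'|\geq|X|+|X'|-1$. If both have at least two points, equality requires arithmetic progressions with the same difference.

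The fibre of $A+B$ above $y\in\pi B$ contains $A_L+B_y$, so it has at least $|B_y|+2$ points. Every other fibre above $\pi A+\pi B$ has at least one point. By induction and Lemma \ref{lem:balanced}(i),
\begin{align*}
|A+B|&\geq|\pi A+\pi B|+|B|+|\pi B|\\
&\geq(2n^2-2n+1)+(2n+1)+(2n-1)=2n^2+2n+1 .
\end{align*}

Suppose equality holds. Then $|B|=2n+1$ and $|\pi B|=2n-1$, and $\pi A=\pi B$ by induction. Moreover, every fibre of $A+B$ above a point outside $\pi B$ has at most one point. If $|B_y|\geq2$, then all fibres above $y+\pi A$ have at least two points. Hence $y+\pi B\subseteq\pi B$, which gives $y=\zero$. It follows that $|B_\zero|=3$ and $|A_L+B_\zero|=5$. So $A_L$ and $B_\zero$ are three-term progressions with the same difference. By Lemma \ref{lem:balanced}(i), $B$ consists of $\zero$ and $n$ opposite pairs on independent lines. Thus $\zero$ is the middle term of both progressions, and $A\cap L=B\cap L$ is symmetric about $\zero$.

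Now exchange the roles of $A$ and $B$, and apply this argument to each of the $n$ lines of $B$. It shows that $|A|=2n+1$, and that $A$ and $B$ agree and are symmetric on each line.
\end{proof}

Propositions \ref{prop:barrier} and \ref{prop:balanced} give the exact cost of order 2.

\begin{thm}[Minimal sets for order 2]\label{thm:order2}
Let $n\geq2$ and let $S,T$ have full row rank. If the nested-set Hessian over $(S,T)$ has order 2, then
\[
|\s(x^0;S,T)|\geq2n^2+2n+1,
\]
with equality if and only if $A_S=A_T=\{\zero,\pm y^1,\ldots,\pm y^n\}$ for a basis $y^1,\ldots,y^n$. The bound is attained by $S=T=[\Id_n\ \ {-\Id_n}]$.
\end{thm}

\begin{note}
Letting the shape vary with the step does not help, as long as the constant in the error bound of \cite{HJP1} stays bounded. Let $\Delta_u$ and $\Delta_l$ be the larger and smaller of the radii of $S$ and $T$. Consider a sequence of pairs $(S,T)$ with fixed $m,k$ and $\Delta_u\to0$, along which $\Delta_u/\Delta_l$, $\Delta_u\|S^\dagger\|$ and $\Delta_u\|T^\dagger\|$ are bounded. Every subsequence of $(S/\Delta_u,T/\Delta_u)$ has a limit point, which has full row rank. If the error is $o(\Delta_u)$ for all smooth $f$, then by homogeneity the limit pair is exact on cubics. Passing to the limit can only merge sample points, so all but finitely many pairs sample at least $2n^2+2n+1$ points. An error of $o(\Delta_u^2)$ for all smooth $f$ would make the limit pair exact on quartics, which is impossible.
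\end{note}

\section{A lower bound for sumsets in high dimension}\label{sec:sumset}

Orders above 2 require weights other than those of the pseudoinverse, and the positivity used in Section \ref{sec:order2} is then lost. We work instead with the sizes of projections.

\begin{df}[Wide and spread sets]
Let $N,\lambda\geq1$ be integers and let $\gamma\geq0$. A finite set $A\subset\R^n$ is \emph{$(N,\gamma)$-wide} if it is full-dimensional and $|\pi A|\geq Nr-\gamma$ for every projection $\pi$ of every rank $r$. It is \emph{$\lambda$-spread} if $|A|-|\pi A|\leq\lambda\dim\ker\pi$ for every projection $\pi$.
\end{df}

Projections of $(N,\gamma)$-wide sets are $(N,\gamma)$-wide, and subsets of $\lambda$-spread sets are $\lambda$-spread. If $B$ is $\lambda$-spread and $u\neq\zero$, then projecting along $u$ shows that
\begin{equation}\label{eq:diff}
|\{b\in B:b+u\in B\}|\leq\lambda .
\end{equation}

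The proof of the sumset inequality has two ingredients. The first will show that a projection which merges many points of $A$ merges very many points of $A+B$.

\begin{lem}\label{lem:expand}
Let $B\subset\R^r$ be finite and full-dimensional, and let $Y\subset\R^r$ satisfy $|Y|\leq r^2/2$. Then $|Y+B|\geq r|Y|/3$.
\end{lem}

\begin{proof}
We may assume that $B=\{\zero,e^1,\ldots,e^r\}$. Parts of $Y$ in different cosets of $\Z^r$ have disjoint sums with $B$, so we may also assume that $Y$ consists of nonnegative integer vectors. For large $D$, identify $y\in Y$ with the monomial of degree $D$ in $z_0,\ldots,z_r$ in which $z_1,\ldots,z_r$ have exponents $y_1,\ldots,y_r$. Then $Y+B$ corresponds to the set of products $z_iy$.

By Proposition \ref{prop:macaulay}, we may replace $Y$ by the first $|Y|$ monomials. Since $|Y|\leq\binom{r+2}2$, they have the form $z_0^{D-2}z_jz_l$ with $0\leq j,l\leq r$. Each product $z_0^{D-2}z_iz_jz_l$ arises from at most three of the $(r+1)|Y|$ pairs $(z_i,y)$.
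\end{proof}

The second ingredient says that, for spread sets, almost no sum has three representations. Its random sampling step is in the spirit of the argument of Katz and Trevisan for locally decodable codes \cite{KT}. Write
\[
\rho(z)=|\{(a,b)\in A\times B:a+b=z\}|,\qquad\sigma(A,B)=\sum_z\max\{\rho(z)-2,0\}.
\]

\begin{prop}[Sums of spread sets]\label{prop:spread}
If $A,B\subset\R^n$ are $\lambda$-spread, then $\sigma(A,B)\leq512\lambda^5(|A|+|B|)$. Consequently,
\[
|A+B|\geq\tfrac12|A||B|-256\lambda^5(|A|+|B|).
\]
\end{prop}

\begin{proof}
The second statement follows from the first, because $|A||B|=\sum_z\rho(z)\leq2|A+B|+\sigma(A,B)$. We prove the first by induction on $|A|+|B|$. We may assume that $1\leq|A|\leq|B|$. Deleting a point $b$ from $B$ lowers $\sigma$ by the size of
\[
D_b=\{a\in A:\rho(a+b)\geq3\}.
\]
It therefore suffices to find $b\in B$ with $|D_b|\leq512\lambda^5$.

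For $b\in B$, let $G_b$ be the graph on $A$ in which distinct points $a,a'$ are adjacent when $b+(a-a')$ or $b-(a-a')$ lies in $B$. Put $\kappa=16\lambda^2$. We claim that some $G_b$ has no matching with $\kappa$ edges.

Suppose not. Form $X\subseteq A$ by keeping each point independently with probability $q=1/(4\lambda)$. Let $\pi$ be a projection whose kernel is spanned by the differences of points of $X$, so that $\dim\ker\pi\leq|X|$. For each $b$, the set $X$ contains both ends of an edge of $G_b$ with probability at least $1-(1-q^2)^\kappa\geq1-\exp(-1)>\frac12$. When it does, $b$ has the same image under $\pi$ as another point of $B$. The number of points of $B$ that share their image is at most $2(|B|-|\pi B|)$. Taking expectations, we get
\[
\frac{|B|}4<\mathbb E\big[|B|-|\pi B|\big]\leq\lambda\,\mathbb E|X|=\frac{|A|}4,
\]
a contradiction.

Fix $b$ such that a maximum matching of $G_b$ has $\nu<\kappa$ edges. The set $\Gamma$ of its $2\nu$ endpoints meets every edge of $G_b$. Let $a\in D_b\setminus\Gamma$. Then
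\[
a+b=a'+b'=a''+b''
\]
for distinct $a,a',a''\in A$ and some $b',b''\in B$. Both $a'$ and $a''$ are adjacent to $a$, so both lie in $\Gamma$. Given $a'$ and $a''$, we have $b'+(a'-a'')\in B$. By \eqref{eq:diff}, this leaves at most $\lambda$ choices for $b'$, and hence for $a=a'+b'-b$. Therefore
\[
|D_b|\leq2\nu+\lambda\binom{2\nu}2\leq2\lambda\kappa^2=512\lambda^5.\qedhere
\]
\end{proof}

\begin{thm}[Sums of wide sets]\label{thm:sumset}
If $A,B\subset\R^n$ are $(N,\gamma)$-wide, then
\[
|A+B|\geq\tfrac12N^2n^2-Cn,\qquad\text{where }C=N\gamma+6\cdot10^6N^{12}.
\]
\end{thm}

\begin{proof}
Write $F(n)=\frac12N^2n^2-Cn$ and $\lambda=6N^2$. We use induction on $n$. There is nothing to prove unless $F(n)>0$, so we may assume that $n>6N^2$ and $Nn>\gamma$. In particular, $\frac32N^2n<n^2/4$.

{\bf Case I: one of the sets, say $A$, has at least $\frac32N^2n$ points.} Choose $Y\subseteq A$ with $|Y|=\lceil\frac32N^2n\rceil\leq n^2/2$. Lemma \ref{lem:expand} gives $|A+B|\geq|Y+B|\geq\frac12N^2n^2$.

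In the remaining cases, both sets have fewer than $\frac32N^2n$ points.

{\bf Case II: one of the sets, say $A$, is not $\lambda$-spread.} There is a projection $\pi$ of rank $r=n-\tau$ with $|A|-|\pi A|>\lambda\tau$. Then $1\leq\tau<|A|/\lambda<n/4$. Hence $r>3n/4$ and $|A|<n^2/4<r^2/2$.

Let $Y_j$ be the set of points of $\pi A$ with at least $j$ preimages in $A$. Above each point of $Y_j+\pi B$ lie at least $j$ points of $A+B$. Therefore
\[
|A+B|\geq\sum_{j\geq1}|Y_j+\pi B|.
\]
The first term is $|\pi A+\pi B|$, which is at least $F(r)$ by induction. We apply Lemma \ref{lem:expand} to the other terms. Since $\sum_{j\geq2}|Y_j|=|A|-|\pi A|$, we obtain
\[
|A+B|\geq F(r)+\frac r3\lambda\tau\geq F(r)+N^2n\tau\geq F(n).
\]

{\bf Case III: both sets are $\lambda$-spread.} Each has at least $Nn-\gamma$ points, so Proposition \ref{prop:spread} gives
\[
|A+B|\geq\tfrac12(Nn-\gamma)^2-768\lambda^5N^2n\geq F(n),
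\]
because $768\cdot6^5<6\cdot10^6$.
\end{proof}

\section{Order-$N$ accuracy of nested formulae}\label{sec:orderN}

A nested formula can have order $N$ even if its two gradient formulae do not, since the factor $\phi_0+\phi_1+\cdots$ in Lemma \ref{lem:symbol} may be offset by the corresponding factor of $\beta$. We show that the two sets are wide all the same.

\begin{prop}\label{prop:wide}
If the nested formula built from $(A,w)$ and $(B,v)$ has order $N$, then $A$ and $B$ are $\big(N,\binom N2\big)$-wide.
\end{prop}

\begin{proof}
By symmetry we treat only $A$, which we know to be full-dimensional. Let $\phi=\phi_0+\cdots+\phi_{N-1}$ be given by Lemma \ref{lem:symbol}, so that $\phi_0=1$. Define a linear functional on polynomials by $\Lambda_0(p)=(\phi(\partial)p)(\zero)$, and apply it to vectors entry by entry. Then
\[
\sum_aw_ap(a)=\Lambda_0(\nabla p)\quad\text{whenever }\deg p\leq N.
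\]
Indeed, both sides vanish for constant $p$, and both equal $\phi_{d-1}(\xi)\xi$ for $p(x)=(\xi^\top x)^d/d!$ with $1\leq d\leq N$.

Let $\pi$ be a projection of rank $r$. Put $Y=\pi A$ and $\Lambda(p)=\Lambda_0(p\circ\pi)$, for polynomials $p$ on $\R^r$. Then $\Lambda(1)=1$ and $\Lambda_0(\nabla(p\circ\pi))=\pi^\top\Lambda(\nabla p)$. As $\pi^\top$ is injective,
\begin{equation}\label{eq:vanish}
\Lambda(\nabla p)=\zero\quad\text{whenever }\deg p\leq N\text{ and }p\text{ vanishes on }Y.
\end{equation}

Starting from $p_0=1$, we construct products $p_j$ of $j$ affine functions with $\Lambda(p_j)\neq0$. Write $Y_j=\{y\in Y:p_j(y)\neq0\}$, and suppose that $p_j$ is given, with $j<\min\{N,r\}$. If an affine function $\ell$ vanishes on $Y_j$, then \eqref{eq:vanish} applies to $\ell p_j$ and yields
\[
\Lambda(p_j)\nabla\ell=-\Lambda(\ell\,\nabla p_j).
\]
The right-hand side lies in the span of the gradients of the $j$ factors of $p_j$. So all such gradients $\nabla\ell$ lie in one subspace of dimension at most $j<r$. It follows that $Y_j$ contains $r-j+1$ affinely independent points.

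Extend the barycentric coordinates of these points to affine functions $\ell_0,\ldots,\ell_{r-j}$ on $\R^r$ whose sum is $1$. For some $i$ we have $\Lambda(\ell_ip_j)\neq0$, and we set $p_{j+1}=\ell_ip_j$. The function $\ell_i$ vanishes at $r-j$ points of $Y_j$, so $|Y_{j+1}|\leq|Y_j|-(r-j)$. Summing over $j$ gives
\[
|Y|\geq\sum_{j=0}^{\min\{N,r\}-1}(r-j)\geq\sum_{j=0}^{N-1}(r-j)=Nr-\binom N2.\qedhere
\]
\end{proof}

\begin{thm}[Cost of order $N$]\label{thm:orderN}
Let $n\geq2$ and $N\geq1$. Let $\mathcal C_N(n)$ be the least number of points sampled by a nested formula of order $N$ in $\R^n$. Then
\[
\tfrac12N^2n^2-7\cdot10^6N^{12}\,n\ \leq\ \mathcal C_N(n)\ \leq\ N^2\binom n2+2Nn+1 .
\]
In particular, $\mathcal C_N(n)=\frac12N^2n^2+O(n)$ for each fixed $N$.
\end{thm}

\begin{proof}
The lower bound follows from Proposition \ref{prop:wide} and Theorem \ref{thm:sumset}. For the upper bound, let $A=B=\{je^i:1\leq i\leq n,\ 0\leq j\leq N\}$. Approximate each partial derivative by differentiating the polynomial that interpolates $f$ at the $N+1$ points on the corresponding axis. Then $\alpha=\beta=\xi+O(\|\xi\|^{N+1})$, so the nested formula has order $N$ by Lemma \ref{lem:symbol}. The set $A+A$ consists of $\zero$, of $2N$ further points on each axis, and of $N^2$ further points in each coordinate plane.
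\end{proof}

The constant in the lower bound has not been optimized, and it makes that bound informative only for very large $n$. For $N=1$ and $N=2$, the upper bound equals the count $(n+1)(n+2)/2$ of \cite{HJP1} and the count in Theorem \ref{thm:order2}, respectively.

The next example shows that the factor $N^2$ is caused by the nested structure.

\begin{ex}[Richardson extrapolation]\label{ex:rich}
Choose $c_1,\ldots,c_N$ with $\sum_jc_j=1$ and $\sum_jc_jj^d=0$ for $1\leq d<N$. For smooth $f$, the matrix $\sh f(x^0;h\Id_n,h\Id_n)$ has an expansion in powers of $h$ with constant term $\nabla^2f(x^0)$. Hence
\[
\sum_{j=1}^Nc_j\,\sh f(x^0;jh\Id_n,jh\Id_n)=\nabla^2f(x^0)+O(h^N).
\]
This approximation samples at most $N(n+1)(n+2)/2$ points. For fixed $N$ and $n\to\infty$, every nested formula of order $N$ samples at least $N-o(1)$ times as many.
\end{ex}

\section{Cancellation of coefficients}\label{sec:cancel}

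The total coefficient of a point $z\in A+B$ in a nested formula is $\sum_{a+b=z}w_av_b^\top$. When it is zero, the evaluation at that point can be skipped. Let $Z$ be the set of points whose total coefficient is nonzero. For instance, $S=T=[\Id_n\ \ {-\Id_n}]$ gives $|Z|=2n^2+1$, because the points $\pm e^i$ drop out. We show that no nested-set Hessian of order 2 does substantially better.

\begin{prop}\label{prop:cancel2}
Let $n\geq2$ and let $S,T$ have full row rank. If the nested-set Hessian over $(S,T)$ has order 2, then $|Z|\geq2n^2-22n$.
\end{prop}

\begin{proof}
Let $z\neq\zero$, and write its total coefficient in \eqref{eq:nsh} as $M_S^{-1}W_zM_T^{-1}$. Let $P$ be the orthogonal projector onto $z^\perp$. The terms $s^i(t^j)^\top$ with $s^i=z$ or $t^j=z$ contribute nothing to $PW_zP$. If $s^i+t^j=z$, then $Pt^j=-Ps^i$. Hence
\[
PW_zP=-\sum_{s^i+t^j=z}(Ps^i)(Ps^i)^\top .
\]
It follows that $s^i+t^j\in Z$ whenever $s^i$ and $t^j$ are linearly independent.

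Thin $A_S$ and $A_T$ to balanced sets $A$ and $B$. Each line through $\zero$ contains at most two nonzero points of each. Counting linearly dependent pairs, we find for all $A'\subseteq A$ and $B'\subseteq B$ that
\[
|Z|\geq|A'+B'|-|A'|-|B'|-2\min\{|A'|,|B'|\}.
\]
We may assume that $n\geq12$. If $|A|,|B|\leq6n$, take $A'=A$ and $B'=B$ and apply Proposition \ref{prop:balanced}. Otherwise, say $|A|>6n$. Take $6n\leq n^2/2$ points for $A'$ and $n+1$ affinely independent points for $B'$. Lemma \ref{lem:expand} gives $|A'+B'|\geq2n^2$, so $|Z|\geq2n^2-9n-3$.
\end{proof}

For general weights, we need a bound on the sizes of the two gradient formulae.

\begin{prop}\label{prop:cancelN}
Fix $N$ and $K$. Every nested formula of order $N$ in $\R^n$ with $|A|,|B|\leq Kn$ satisfies $|Z|\geq\frac12N^2n^2-O(n^{11/6})$, where the implied constant depends only on $N$ and $K$.
\end{prop}

\begin{proof}
We may assume that $n$ is large. Let $\pi$ be an $r\times n$ matrix with orthonormal rows. Give $y\in\pi A$ the weight $\sum_{\pi a=y}\pi w_a$, and let $A_\pi$ be the set of points whose weight is nonzero. Define $B_\pi$ likewise. The new symbols are $\pi\alpha(\pi^\top\eta)$ and $\pi\beta(\pi^\top\eta)$, for $\eta\in\R^r$, so they define a nested formula of order $N$ in $\R^r$. Its points with nonzero total coefficient lie in $\pi Z$.

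Put $\lambda=\lceil n^{1/6}\rceil$, and choose $r$ and $\pi$ to minimize $|A_\pi|+|B_\pi|+\lambda(n-r)$. Comparison with the identity gives $n-r\leq2Kn/\lambda$. Comparison with further projections shows that $A_\pi$ and $B_\pi$ are $\lambda$-spread. It also shows that at most $\lambda$ points of $A_\pi$ have weights parallel to a given vector, since projecting along that vector annihilates those weights.

By Proposition \ref{prop:wide}, both sets have at least $Nr-\binom N2=Nn-O(n^{5/6})$ points. Proposition \ref{prop:spread} now gives
\[
|A_\pi+B_\pi|\geq\tfrac12N^2n^2-O(n^{11/6}),\qquad\sigma(A_\pi,B_\pi)=O(n^{11/6}).
\]
It remains to count the sums whose total coefficient vanishes. A sum with one representation has a nonzero coefficient. At most $\sigma(A_\pi,B_\pi)$ sums have three or more. If $a+b=a'+b'$ has exactly two representations and their terms cancel, then the weights of $a$ and $a'$ are parallel. There are at most $Kn$ choices for $a$, then at most $\lambda$ for $a'$, and then at most $\lambda$ for $b$ by \eqref{eq:diff}. So there are $O(n^{4/3})$ such sums, and the result follows.
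\end{proof}

\section{Conclusion}\label{sec:conc}

For $n\geq2$, the order-1 accuracy of the nested-set Hessian can be raised to order 2 and no further. Doing so takes at least $2n^2+2n+1$ sample points, asymptotically four times the size of a minimal poised set. With arbitrary gradient formulae, a fixed order $N$ takes $\frac12N^2n^2+O(n)$ points. Order 1 is therefore the only order at which nesting is asymptotically free. For higher orders in high dimension, it is cheaper to combine several nested-set Hessians, as in \cite{HJP2} or Example \ref{ex:rich}, than to nest more accurate gradients.

Three questions remain open. The first is the exact value of $\mathcal C_N(n)$ for $N\geq2$; Theorem \ref{thm:order2} gives the exact cost only for the weights of the generalized simplex gradient. The second is whether Proposition \ref{prop:cancelN} holds with no bound on $|A|$ and $|B|$. The third is whether Theorem \ref{thm:sumset} extends to sums of $p$ sets with leading term $(Nn)^p/p!$. Such an extension would bear on nested approximations of derivatives of order $p$.

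\end{document}
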